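# A Short Convergence Proof for Bilevel Task Grouping in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trace norm regularization can be applied separately to groups of tasks, and the groups can be learned by bilevel optimization. Frecon, Salzo and Pontil replaced the lower-level problem by $Q$ steps of a dual Bregman method. They proved that the squared error is $O(1/Q)$ and that the optimal values and minimizers of the approximate bilevel problem converge. We give a short, self-contained proof of their theorem, with the same constant. We complete each dual matrix to a matrix with orthogonal columns of equal length, after which the Bregman distance becomes a weighted square. This single identity yields the gradient of the Legendre function, its strong convexity and its proximity operator. Neither the calculus of spectral functions nor a duality theorem is required.**

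## I. Introduction

In multi-task learning, a trace norm penalty on the matrix $W=[w_1\cdots w_T]$ of regression vectors favors tasks that lie in a common subspace of small dimension [1]. When only some of the tasks are related, it is natural to penalize each of $L$ groups separately, that is, to minimize

$$f(W)+\lambda\sum_{l=1}^L\|W\operatorname{diag}(\theta_l)\|_{\mathrm{tr}}. \tag{1}$$

Here $f$ is a regularized training error and $\theta_l\in[0,1]^T$ records membership in the $l$-th group.

Frecon, Salzo and Pontil [2] select $\theta$ by minimizing the validation error of the solution of (1). Following [3], [4], they obtain a smooth objective by substituting for this solution the $Q$-th iterate of a dual forward-backward algorithm with Bregman distances. Their main result [2, Theorem II.1] justifies the substitution. The purpose of this paper is to prove that result by elementary means.

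**Related Work.** The proof in [2] reduces the theorem, through [4], [5], [6], to the strong convexity of a Hellinger-like function of the singular values. The gradient of that function is taken from [7]. Its Hessian is computed by the generalized Daleckii-Krein formula [8] and bounded below case by case. One can avoid the Hessian by invoking Lewis's theory of unitarily invariant functions [9], which rests on von Neumann's trace inequality. The same function, or its conjugate, appears in recent work on the Muon optimizer [10], [11], where it is again treated with general theorems on spectral functions.

The ingredients of our proof have earlier sources. Completing a contraction to an isometry is a classical dilation [12]. The expansion of a square in (10) below is the computation used by Hu and Ye [13, Lemma A.2] to obtain an error bound for the polar decomposition. Rewriting a Bregman distance as a rescaled distance between transformed points is in the spirit of [14]. Our telescoping argument is the usual one for Bregman gradient methods [15], [16], based on the three-point identity of [17]. Its use for finding a point of minimum norm appears in [18], [19], and the passage from dual values to primal iterates is as in [20].

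**Contributions and Outline.** Our contribution is the observation that dilation makes the Hellinger-like function affine, so that all the matrix analysis in the theorem reduces to one identity. After recalling the setting in Section II-A, we prove this identity in Section II-B. In Section II-C we identify the lower-level solution by completing a square. The theorem is proved in Section II-D and extended to several data splits in Section II-E. Section III compares the proof with the existing routes. None of the results cited above is assumed.

**Notations.** Matrices and tuples of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a linear operator $A$ between such spaces, $A^*$ is its adjoint and $\|A\|$ its operator norm. The Fenchel conjugate of a function $h$ is $h^*$. The symbol $\preceq$ denotes the semidefinite order, and $M^{1/2}$ is the positive semidefinite square root of $M\succeq0$, which depends continuously on $M$.

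## II. Convergence via Dilation

### A. Bilevel setting

Fix $\lambda,\epsilon>0$, design matrices $X_t\in\mathbb R^{n_t\times P}$ and outputs $y=(y_t)_{1\le t\le T}$. For $W\in\mathbb R^{P\times T}$ and $Z\in(\mathbb R^{P\times T})^L$, set $\mathbf XW=(X_tw_t)_{1\le t\le T}$ and

$$f(W)=\tfrac12\|y-\mathbf XW\|^2+\tfrac\epsilon2\|W\|^2,\qquad g(Z)=\lambda\sum_{l=1}^L\|Z_l\|_{\mathrm{tr}}.$$

The group structures form the compact set

$$\Theta=\Big\{[\theta_1\cdots\theta_L]\in[0,1]^{T\times L}\ \Big|\ \sum_{l=1}^L\theta_l=\mathbf 1_T\Big\}.$$

For $\theta\in\Theta$, let $A_\theta W=(W\operatorname{diag}(\theta_l))_{1\le l\le L}$. This operator is nonzero and depends continuously on $\theta$. The validation error $C\colon\mathbb R^{P\times T}\to\mathbb R$ is quadratic in [2]. We only need it to be continuous.

**Problem II.1** (Exact problem)**.** *Minimize $\mathcal U(\theta)=C(\hat W(\theta))$ over $\Theta$, where $\hat W(\theta)$ is the minimizer of*

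$$\mathcal L(W,\theta)=f(W)+g(A_\theta W). \tag{2}$$

Let $\mathcal B$ be the compact convex set of tuples $U=(U_1,\dots,U_L)$ with $U_l^\top U_l\preceq\lambda^2I$ for all $l$. Its interior is defined by $U_l^\top U_l\prec\lambda^2I$. We have

$$g(Z)=\max_{U\in\mathcal B}\,\langle U,Z\rangle. \tag{3}$$

Indeed, if $Z_l=\sum_i\sigma_ia_ib_i^\top$ is a singular value decomposition, then $\langle U_l,Z_l\rangle=\sum_i\sigma_ia_i^\top U_lb_i\le\lambda\sum_i\sigma_i$, with equality for $U_l=\lambda\sum_ia_ib_i^\top$. Thus $g^*$ is $0$ on $\mathcal B$ and $+\infty$ elsewhere, and the dual of the lower-level problem is

$$\underset{U\in\mathcal B}{\text{minimize}}\ \ f^*(-A_\theta^*U). \tag{4}$$

**Definition II.1** (Hellinger-like function)**.** Let $r=\min(P,T)$. We set $\Phi=+\infty$ outside $\mathcal B$ and, for $U\in\mathcal B$,

$$\Phi(U)=-\sum_{l=1}^L\sum_{i=1}^r\sqrt{\lambda^2-\sigma_i(U_l)^2}, \tag{5}$$

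where the $\sigma_i$ are the singular values. For $U'\in\mathcal B$ and $U\in\operatorname{int}\mathcal B$, the associated Bregman distance is

$$D_\Phi(U',U)=\Phi(U')-\Phi(U)-\langle\nabla\Phi(U),U'-U\rangle. \tag{6}$$

This is the standard definition. In [2, Eq. (18)] the gradient is evaluated at the first argument, which is a misprint, since it would make the distance nonpositive.

**Problem II.2** (Approximate problem)**.** *Given $\gamma>0$ and $U^{(0)}\in\operatorname{int}\mathcal B$, define for $q\ge0$*

$$\begin{aligned}W^{(q)}(\theta)&=\nabla f^*\big(-A_\theta^*U^{(q)}(\theta)\big),\\ U^{(q+1)}(\theta)&=\operatorname{prox}^\Phi_{\gamma g^*}\big(\nabla\Phi(U^{(q)}(\theta))+\gamma A_\theta W^{(q)}(\theta)\big),\end{aligned} \tag{7}$$

*where*

$$\operatorname{prox}^\Phi_{\gamma g^*}(V)=\underset{U\in\mathcal B}{\operatorname{argmin}}\ \Phi(U)-\langle V,U\rangle. \tag{8}$$

*For a given $Q\ge1$, minimize $\mathcal U^{(Q)}(\theta)=C(W^{(Q)}(\theta))$ over $\Theta$.*

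### B. The Bregman distance as a square

The following lemma contains everything we need about $\Phi$. In particular, it shows that (6)–(8) are well defined.

**Lemma II.1.** *The function $\Phi$ is continuously differentiable on $\operatorname{int}\mathcal B$, and*

$$D_\Phi(U',U)\ge\frac1{2\lambda}\|U'-U\|^2\qquad(U'\in\mathcal B,\ U\in\operatorname{int}\mathcal B). \tag{9}$$

*The map (8) is single-valued and continuous, takes values in $\operatorname{int}\mathcal B$, and satisfies $\nabla\Phi(\operatorname{prox}^\Phi_{\gamma g^*}(V))=V$ for every $V$.*

*Proof.* All the claims separate over the $L$ blocks, so we may take $L=1$. For $U\in\operatorname{int}\mathcal B$ and $U'\in\mathcal B$, put

$$S=(\lambda^2I-U^\top U)^{1/2},\quad S'=(\lambda^2I-U'^\top U')^{1/2},\quad J=\begin{bmatrix}U\\S\end{bmatrix},\quad J'=\begin{bmatrix}U'\\S'\end{bmatrix}.$$

Then $0\prec S\preceq\lambda I$ and $\Phi(U)=\lambda(T-r)-\operatorname{tr}S$. The same formula gives $\Phi(U')$ in terms of $S'$. Set $V=US^{-1}$, so that $JS^{-1}=\begin{bmatrix}V\\I\end{bmatrix}$.

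Since $J^\top J=J'^\top J'=\lambda^2I$, the matrices $JS^{-1/2}$ and $J'S^{-1/2}$ have the same norm. Using $\langle a,a-b\rangle=\frac12\|a-b\|^2$ for $\|a\|=\|b\|$, we obtain

$$\begin{aligned}R(U',U)&:=\Phi(U')-\Phi(U)-\langle V,U'-U\rangle\\&=\langle V,U-U'\rangle+\langle I,S-S'\rangle\\&=\langle JS^{-1},J-J'\rangle\\&=\tfrac12\|(J-J')S^{-1/2}\|^2\ \ge\ \tfrac1{2\lambda}\|U-U'\|^2.\end{aligned} \tag{10}$$

If $U'$ is also interior and $V'=U'S'^{-1}$, then (10) gives

$$0\le R(U',U)\le R(U',U)+R(U,U')=\langle V'-V,U'-U\rangle.$$

As $U'\to U$ we have $V'\to V$, so the right-hand side is $o(\|U'-U\|)$. Hence $\nabla\Phi(U)=US^{-1}$, which is continuous in $U$. Therefore $R=D_\Phi$, and (10) proves (9).

Finally, let $V$ be arbitrary, and put $M=(I+V^\top V)^{1/2}$ and $U=\lambda VM^{-1}$. Then $\lambda^2I-U^\top U=\lambda^2M^{-2}\succ0$. Thus $U$ is interior, $S=\lambda M^{-1}$ and $\nabla\Phi(U)=V$. By (10), $U$ is the unique minimizer in (8), and it is continuous in $V$. □

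### C. The lower-level solution as a point of minimum norm

Fix $\theta$ and write $A=A_\theta$. Let $H=\mathbf X^*\mathbf X+\epsilon\,\mathrm{Id}\succeq\epsilon\,\mathrm{Id}$, and consider the inner product $\langle W,W'\rangle_H=\langle W,HW'\rangle$, with norm $\|\cdot\|_H$. Since $f$ is quadratic with $\nabla f(W)=HW-\mathbf X^*y$, the primal point attached to $U$ in (7) is

$$W_U:=\nabla f^*(-A^*U)=H^{-1}(\mathbf X^*y-A^*U).$$

Completing the square gives

$$f(W)+\langle U,AW\rangle=\tfrac12\|W-W_U\|_H^2-\tfrac12\|W_U\|_H^2+\tfrac12\|y\|^2. \tag{11}$$

Hence $f^*(-A^*U)=\frac12\|W_U\|_H^2-\frac12\|y\|^2$. So (4) asks to minimize $\|W_U\|_H$ over $\mathcal B$, and it has a solution by compactness. Moreover, from $H(W_{U'}-W_U)=A^*(U-U')$ we get

$$\langle AW,U-U'\rangle=\langle W,W_{U'}-W_U\rangle_H, \tag{12}$$

$$\|W_{U'}-W_U\|_H^2\le\epsilon^{-1}\|A\|^2\|U'-U\|^2. \tag{13}$$

**Lemma II.2.** *For every solution $\hat U$ of (4), the point $W_{\hat U}$ is the unique minimizer $\hat W$ of (2), and*

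$$\|W_U-\hat W\|_H^2\le\|W_U\|_H^2-\|\hat W\|_H^2\qquad(U\in\mathcal B). \tag{14}$$

*Proof.* The point $W_{\hat U}$ has the least $H$-norm in the convex set $\{W_U\mid U\in\mathcal B\}$. Differentiating the squared norm along the segment from $W_{\hat U}$ to $W_U$ gives

$$\langle W_{\hat U},W_U-W_{\hat U}\rangle_H\ge0\qquad(U\in\mathcal B). \tag{15}$$

By (12), this reads $\langle AW_{\hat U},\hat U-U\rangle\ge0$, so $g(AW_{\hat U})=\langle\hat U,AW_{\hat U}\rangle$ by (3). For $W\ne W_{\hat U}$, (3) and (11) now yield

$$\mathcal L(W,\theta)\ge f(W)+\langle\hat U,AW\rangle>f(W_{\hat U})+\langle\hat U,AW_{\hat U}\rangle=\mathcal L(W_{\hat U},\theta).$$

Thus $W_{\hat U}=\hat W$, and (14) is a rearrangement of (15). □

### D. Convergence theorem

We can now prove [2, Theorem II.1]. The rate is stated for every admissible step-size, including the endpoint.

**Theorem II.1.** *Let $U^{(0)}\in\operatorname{int}\mathcal B$ and $0<\gamma\le\epsilon\lambda^{-1}\|A_\theta\|^{-2}$.*

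*(i) The sequence $W^{(Q)}(\theta)$ generated by (7) converges to $\hat W(\theta)$. More precisely, for every $Q\ge1$ and every solution $\hat U(\theta)$ of (4),*

$$\frac12\|W^{(Q)}(\theta)-\hat W(\theta)\|^2\le\frac{D_\Phi(\hat U(\theta),U^{(0)})}{\epsilon\gamma Q}. \tag{16}$$

*For $\gamma=\epsilon\lambda^{-1}\|A_\theta\|^{-2}/2$, the right-hand side equals*

$$\frac{2\lambda\epsilon^{-2}\|A_\theta\|^2}{Q}\,D_\Phi(\hat U(\theta),U^{(0)}).$$

*(ii) Suppose that the hypotheses hold at every $\theta\in\Theta$, where $\gamma$ and $U^{(0)}$ are constant or, like the step-size just mentioned, continuous in $\theta$. Then $\mathcal U$ and $\mathcal U^{(Q)}$ attain their infima on $\Theta$ and, as $Q\to+\infty$,*

$$\inf_\Theta\mathcal U^{(Q)}\to\inf_\Theta\mathcal U,\qquad\max_{\hat\theta\in\operatorname{argmin}\mathcal U^{(Q)}}\operatorname{dist}(\hat\theta,\operatorname{argmin}\mathcal U)\to0. \tag{17}$$

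*Proof.* (i) We drop $\theta$ and write $U^q$ and $W^q=W_{U^q}$ for the iterates. By Lemma II.1, every $U^q$ is interior and

$$\nabla\Phi(U^{q+1})-\nabla\Phi(U^q)=\gamma AW^q.$$

By (9), (13) and the bound on $\gamma$, we have $D_\Phi(U^{q+1},U^q)\ge\frac\gamma2\|W^{q+1}-W^q\|_H^2$. Expanding the definition (6) and then using (12), we find for every $U\in\mathcal B$ that

$$\begin{aligned}D_\Phi(U,U^q)-D_\Phi(U,U^{q+1})&=D_\Phi(U^{q+1},U^q)+\gamma\langle AW^q,U-U^{q+1}\rangle\\&\ge\tfrac\gamma2\|W^{q+1}-W^q\|_H^2+\gamma\langle W^q,W^{q+1}-W_U\rangle_H\\&=\tfrac\gamma2\big(\|W^{q+1}\|_H^2-\|W_U\|_H^2+\|W^q-W_U\|_H^2\big).\end{aligned}$$

For $U=U^q$ the left-hand side is nonpositive, so $\|W^{q+1}\|_H\le\|W^q\|_H$. Now take $U=\hat U$, discard the last square and sum over $q=0,\dots,Q-1$. Since $D_\Phi(\hat U,U^Q)\ge0$, this monotonicity and Lemma II.2 give

$$D_\Phi(\hat U,U^0)\ge\frac{\gamma Q}2\big(\|W^Q\|_H^2-\|\hat W\|_H^2\big)\ge\frac{\gamma Q}2\|W^Q-\hat W\|_H^2\ge\frac{\epsilon\gamma Q}2\|W^Q-\hat W\|^2,$$

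which is (16).

(ii) The function $(U,\theta)\mapsto D_\Phi(U,U^{(0)}(\theta))/\gamma(\theta)$ is continuous, hence bounded, on the compact set $\mathcal B\times\Theta$. By (16), $W^{(Q)}\to\hat W$ uniformly on $\Theta$. Each $W^{(Q)}$ is continuous in $\theta$ by Lemma II.1. Hence $\hat W$ is continuous, and all these maps take values in one closed ball, on which $C$ is uniformly continuous. It follows that $\mathcal U^{(Q)}$ and $\mathcal U$ are continuous, have nonempty compact sets of minimizers, and satisfy

$$\delta_Q:=\max_\Theta|\mathcal U^{(Q)}-\mathcal U|\to0.$$

The first limit in (17) follows from $|\min\mathcal U^{(Q)}-\min\mathcal U|\le\delta_Q$. For the second, every minimizer $\hat\theta$ of $\mathcal U^{(Q)}$ satisfies $\mathcal U(\hat\theta)\le\min\mathcal U+2\delta_Q$. Given $\eta>0$, the function $\mathcal U-\min\mathcal U$ has a positive lower bound on the compact set $\{\theta\in\Theta\mid\operatorname{dist}(\theta,\operatorname{argmin}\mathcal U)\ge\eta\}$. For all large $Q$, this set therefore contains no minimizer of $\mathcal U^{(Q)}$. □

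**Remark II.1** (Explicit bound)**.** For the default initialization $U^{(0)}=0$ of [2], we have $D_\Phi(U,0)=\Phi(U)+\lambda Lr\le\lambda Lr$ on $\mathcal B$. The right-hand side of (16) is then at most $\lambda Lr/(\epsilon\gamma Q)$, whatever the data.

### E. Several data splits

The cross-validation model of [2, Section II-E] sums the validation errors over finitely many splits, each with its own lower-level problem. The condition on $\gamma$ does not involve the data, so (16) holds for each split. Continuity and uniform convergence are preserved by finite sums. The last paragraph of the proof therefore gives (17) for the summed objective as well.

## III. Comparison with Earlier Proofs

We know of no published proof of the theorem other than that of [2]. A shorter one can be assembled from general results: apply [9] to the convex even function $-\sqrt{\lambda^2-t^2}-t^2/(2\lambda)$ to obtain (9), and then use the rate of [15], [16] on the dual problem. Table I lists what each route requires.

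| Step | Proof in [2] | Route through general results | This paper |
|---|---|---|---|
| Gradient of $\Phi$ and proximity operator | Differentiability of singular value functions [7] | Conjugacy and subdifferential theorems [9] | Identity (10) |
| Strong convexity of $\Phi$ | Daleckii-Krein formula [8] and case analysis | Convexity theorem [9], via von Neumann's inequality | The same identity |
| Recovery of $\hat W$ | Fenchel duality, following [4] | Fenchel duality | Completing the square (11) |
| Rate | Bregman splitting theory [4]–[6] | Rate for Bregman gradient methods [15], [16] | One three-line estimate, summed |

TABLE I. TOOLS USED TO PROVE PART (i) OF THEOREM II.1.

The main saving is in the first two rows. There, a general theory of spectral functions is replaced by a four-line computation in which repeated or vanishing singular values need no separate treatment. The last two rows are known arguments, which become short enough to give in full once they are written in the $H$-norm. Part (ii), for which [2] cites [4, Theorem 2.1], is the standard compactness argument in all three routes.

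## IV. Conclusion

We proved the convergence theorem of [2] from elementary linear algebra and compactness. Appending the block $(\lambda^2I-U^\top U)^{1/2}$ to a dual matrix turns the Hellinger-like Bregman distance into a weighted square, and this supplies every property of $\Phi$ that the theorem uses. Second derivatives of $\Phi$ remain useful for computing the hypergradient in [2], but the convergence guarantees do not need them.
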